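\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{When Is Self-Attention Unavoidable for Sequence-to-Sequence Problems? A Normal Form from Symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we prove that the orthogonal symmetry of a sequence-to-sequence problem forces a broad class of deep networks to reduce to self-attention. These networks process pairs of sequence elements using pooling, smooth activations, and dense linear layers of any width and bounded spectral norm. No layer is assumed to be equivariant. If such a network approximates a Lipschitz orthogonal equivariant function of $N$ bounded vectors in $\RR^d$ to accuracy $\varepsilon$, then a dot-product attention network approximates it to accuracy $\varepsilon+O(\log(Nd)/\sqrt d)$. The size of the attention network does not depend on $N$, on $d$, or on the original width. Thus both the attention structure and the ``finite information principle'' postulated by Ma and Ying are obtained as conclusions. For problems that are consistent across embedding dimensions, the representation becomes exact. Under an additional permutation equivariance, we determine which polynomial targets these networks can approximate. The only obstructions are subdivisions of $K_4$ and of doubled cycles.
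\end{abstract}

\section{Introduction}
Convolution is explained by a converse theorem: a linear layer that commutes with translations has to be a convolution, and an analogous statement holds for compact groups~\cite{kondor}. Ma and Ying~\cite{maying} looked for a comparable explanation of self-attention~\cite{vaswani}. They observed that a sequence-to-sequence (seq2seq) problem should be unaffected when the input $X$ and the ``knowledge'' $Z$ used to process it are rotated together, and that every function with this symmetry can be written as
\[
f(\tilde X)=\tilde X\,g(\tilde X^T\tilde X),\qquad \tilde X=[X,Z].
\]
This resembles attention, but $g$ may be any function of the whole Gram matrix. To narrow it down, they postulated that $g$ is described by a finite amount of information, examined particular forms of $g$, and left a general treatment open. Two questions remain. Does the symmetry force attention among the networks one would actually build? And which symmetric targets can attention represent?

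In this work, we answer both questions for \emph{pairwise networks}. Such a network keeps hidden vectors for pairs of positions and transforms them by dense layers, smooth activations and pooling. It need not contain a dot product, and its weights need not have any symmetry. We show that each architecture of this kind has an attention network $T_\theta$ as a normal form. For any bounded weights, the resulting network $P$ determines a parameter $\theta\in\RR^m$ such that, on bounded inputs with $N$ columns,
\[
\sup\|f-T_\theta\|\ \le\ \sup\|f-P\|+C\,\frac{\log(Nd)}{\sqrt d}
\]
for every Lipschitz orthogonal equivariant $f$ (Theorem~\ref{thm:main}). The numbers $m$ and $C$ are independent of $N$, $d$ and the width of $P$. In other words, the weight matrices matter only through finitely many normalized traces. When the error of $P$ tends to zero as $d$ grows, the target is exactly an attention network.

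The mechanism is as follows. The target looks the same in every basis, so we may choose the basis in which to examine $P$. In a suitable random basis, all coordinates of all hidden vectors are small. The first-order Taylor terms of the activations then survive as the values of attention heads. The second-order terms survive only after summation over the coordinates, where they become dot products. Higher-order terms disappear. The dependence on the dot products remains fully nonlinear.

We then add permutation equivariance of the sequence elements. Polynomials with both symmetries are indexed by multigraphs. We prove that such a polynomial is either computed exactly by attention or stays a fixed distance from every attention network, and that the second case occurs precisely when one of its graphs contains a subdivision of $K_4$ or of a doubled cycle (Theorem~\ref{thm:poly}). By the normal form, the lower bound extends to all pairwise networks in high dimension. Finally, we discuss softmax, feed-forward layers, and the scope of the assumptions.

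\section{Background and related work}
\subsection{Neural networks and symmetries}
The Gram matrix representation comes from classical invariant theory and was brought to machine learning in~\cite{villar,maying}. It describes equivariant functions but says nothing about how they are computed. Another line of work infers the symmetry of layers from the symmetry of the network. This was done for shallow ReLU networks in~\cite{agrawal}, for deep networks under an identifiability assumption in~\cite{shahverdi}, and for one multihead attention layer in~\cite{ong}. The incompatibility of coordinatewise activations with rotation equivariant layers is studied in~\cite{pacini}. These results concern exact equivariance within a given family of models. Theorem~\ref{thm:main} allows approximation error, needs no identifiability, and derives attention from architectures that do not contain it.

Describing a network as a finite program on arrays follows~\cite{yang,geerts}, and consistency across dimensions is studied in~\cite{levin}. Our proof draws on two classical ideas: passing to a random subspace to obtain Euclidean structure~\cite{milman}, and Taylor expansion in high dimension, as for random kernel matrices~\cite{elkaroui}.

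The expressivity of graph neural networks is often measured by graph polynomials~\cite{puny,zhang}. For networks with vector features, see~\cite{joshi} for expressivity bounds, \cite{dym} for a complete architecture in three dimensions, and~\cite{pst} for path and cycle counting by an orthogonal equivariant transformer. To our knowledge, the exact class in Theorem~\ref{thm:poly} was not known. Its proof combines the parity construction of~\cite{cfi}, the sign argument for homomorphism counts in~\cite{roberson}, the tensor product trick used in~\cite{cdm}, and balanced point configurations in the sense of~\cite{cohn}.

\subsection{Self-attention}\label{ssec:attn}
We concatenate the sequence and the knowledge, and from now on write $X=[x_1,\dots,x_N]\in\RR^{d\times N}$ for the result. The Euclidean norm is $|\cdot|$, and $\|X\|=\max_i|x_i|$.

Information that does not live in the embedding space is collected in the \emph{positional data} $S$. It consists of a fixed number of real $N\times N$ arrays $p$ and a fixed number of row-stochastic $N\times N$ matrices $\pi$, called \emph{masks}. The identity and the uniform mask $\pi_{ij}=1/N$ are always included. Positional data can encode order, causality, and which columns are knowledge. An input $(X,S)$ is \emph{$B$-bounded} if $\|X\|\le B$ and all $|p_{ij}|\le B$.

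A function $f(X,S)\in\RR^{d\times N}$ is \emph{orthogonal equivariant} if $f(QX,S)=Qf(X,S)$ for all $Q\in O(d)$. This is the equivariance with knowledge of~\cite{maying}. We allow $f$ to be defined only for selected $S$. We call $f$ \emph{consistent} if it is defined in all dimensions and $f(JX,S)=Jf(X,S)$ for every linear isometry $J:\RR^d\to\RR^{d'}$.

\begin{definition}\label{def:attn}
An \emph{attention network} $T_\theta$, with parameter $\theta\in\RR^m$, keeps at each position $i$ a list of vector features $v_i^b\in\RR^d$ and a list of scalar features. It starts from $v_i^1=x_i$. Let $g_{ij}$ list all inner products among the vector features at $i$ and $j$, the scalar features at $i$ and $j$, and the entries $p_{ij},p_{ji}$. Each of finitely many steps appends one feature by one of the rules
\begin{equation}\label{eq:attn}
v_i=\sum_j\pi_{ij}\,a(\theta,g_{ij})\,v_j^b,\qquad
s_i=\sum_j\pi_{ij}\,a(\theta,g_{ij}),\qquad
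v_i=\sum_b a_b(\theta,g_{ii})\,v_i^b .
\end{equation}
The scalar functions $a,a_b$ are locally Lipschitz and do not depend on $N$ or $d$. The output is the last vector feature.
\end{definition}

The first rule is an attention head with dot-product scores and a general kernel. The second computes quantities such as its normalizer. The third combines heads, and covers normalization and residual connections. Similar layers appear in~\cite{pst}. An attention network is consistent, and it is evaluated with $O(N^2d)$ arithmetic operations and calls to its scalar functions. Section~\ref{sec:prac} shows that the kernels can be replaced by softmax to any accuracy.

\section{Orthogonal equivariance forces self-attention}
In this section, we first define the networks that compete with attention. We then state the normal form and deduce exact representations from it.

\subsection{Pairwise networks}
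Let $D\ge d$ be a hidden width, and identify $\RR^d$ with the first $d$ coordinates of $\RR^D$.

\begin{definition}\label{def:pair}
A \emph{pairwise network} $P$ works with scalar arrays $s_{ij}\in\RR$ and vector arrays $h_{ij}\in\RR^D$. It starts from the arrays $p$ and from $h_{ij}=x_i$. Each of finitely many instructions creates a new array from earlier ones by one of the following operations.
\begin{enumerate}
\item Transposition of an array of either kind: $y'_{ij}=y_{ji}$.
\item Pooling of an array of either kind: $y'_{ij}=\sum_l\pi_{il}\,y_{il}$.
\item A scalar activation: $s'_{ij}=\phi(s^1_{ij},\dots,s^n_{ij})$, with $\phi$ locally Lipschitz.
\item A coordinatewise activation: $(h'_{ij})_\alpha=\phi\big(s^1_{ij},\dots,s^n_{ij};(h^1_{ij})_\alpha,\dots,(h^q_{ij})_\alpha\big)$, with $\phi\in C^3$ and $\phi(s;0)=0$.
\item A dense layer: $h'_{ij}=Wh_{ij}$, with $W\in\RR^{D\times D}$.
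\item A readout: $s'_{ij}=\ip{c}{h_{ij}}$, with $c\in\RR^D$.
\end{enumerate}
The $i$-th output column consists of the first $d$ coordinates of $h_{ii}$, where $h$ is the last vector array. The \emph{architecture} is the list of instructions together with the activations. The \emph{weights} are the matrices $W$ and the vectors $c$, of any width $D$. They are \emph{$B$-bounded} if $\|W\|_{\rm op}\le B$ and $|c|\le B\sqrt d$.
\end{definition}

The scale of $c$ is the one needed to sum $d$ coordinates. The condition $\phi(s;0)=0$ means that a component common to all coordinates is stored separately as a scalar. For example, $e^h$ is stored as $1$ and $e^h-1$. Division by a quantity that stays away from zero is covered by modifying $1/t$ near $0$. Bias vectors are not among the weights, but they can be supplied as knowledge.

With these conventions, the definition includes smooth versions of additive attention~\cite{bahdanau}, relation networks~\cite{santoro}, message passing with multilayer perceptrons as messages~\cite{gilmer}, attention with a separate weight for each coordinate~\cite{zhao}, and ordinary transformers.

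\subsection{The normal form}
\begin{theorem}\label{thm:main}
For every architecture there are an attention network $T_\theta$, an integer $K$, and a rule assigning a parameter $\theta\in\RR^m$ to each choice of weights in each dimension $d\ge 2K+2$, with the following property. For every $B$ there is a constant $C$, depending only on $B$ and the architecture, such that $B$-bounded weights give $|\theta|\le C$, and the following holds for every orthogonal equivariant $f$ whenever $\log(Nd)\le\sqrt d$.
\begin{enumerate}
\item[(a)] For every $B$-bounded input with $\rank X\le d-K$ and every position $i$,
\[
|f(X,S)_i-T_\theta(X,S)_i|\le\sup_{Q\in O(d)}|f(QX,S)_i-P(QX,S)_i|+C\,\frac{\log(Nd)}{\sqrt d}.
\]
\item[(b)] If $|p_{ij}|\le B$ and $f(\cdot,S)$ is $B$-Lipschitz for $\|\cdot\|$ on $\{\|X\|\le B\}$, then, without any rank condition,
\[
\sup_{\|X\|\le B}\|f(X,S)-T_\theta(X,S)\|\le\sup_{\|X\|\le B}\|f(X,S)-P(X,S)\|+C\,\frac{\log(Nd)}{\sqrt d}.
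\]
\end{enumerate}
\end{theorem}

We give the proof in Appendix~\ref{app:main}. It is constructive: $T_\theta$ is built from the activations and their first two derivatives, and the entries of $\theta$ are the normalized traces in~\eqref{eq:theta}. Neither depends on $f$. Part (a) requires no regularity of $f$, and the length $N$ may be much larger than $d$.

\subsection{Finite information and exact representation}
The finite information principle of~\cite{maying} assumes that the coefficients of the target have a parameterization whose size is independent of the length. The next corollary shows that any consistent target which pairwise networks can approximate has such a parameterization. Its size is also independent of the dimension, even though the approximating networks may have unboundedly many weights.

\begin{corollary}\label{cor:exact}
Let $f$ be consistent. Let $P_d$, for a sequence of dimensions $d\to\infty$, be pairwise networks with one architecture and $B$-bounded weights. Suppose that for every input $(X,S)$,
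\[
\sup_J\|f(JX,S)-P_d(JX,S)\|\to0,
\]
where $J$ ranges over the linear isometries into $\RR^d$. Then there is one $\theta\in\RR^m$ such that $f=T_\theta$ on all inputs, of all lengths and dimensions.
\end{corollary}

\begin{proof}
The parameters $\theta_d$ assigned to $P_d$ are bounded, so a subsequence converges to some $\theta$. Fix an input. For large $d$, Theorem~\ref{thm:main}(a) applies to $(JX,S)$, after increasing $B$ if necessary. Both $f$ and $T_{\theta_d}$ commute with $J$, so $\|f(X,S)-T_{\theta_d}(X,S)\|\to0$. Finally, $T_\theta(X,S)$ is continuous in $\theta$.
\end{proof}

Call a pairwise network \emph{plain} if $D=d$, it has no dense layers, and every readout sums the coordinates. A plain network runs in every dimension and commutes with permutations of the coordinates, which is the dictionary symmetry that motivated~\cite{maying}. All its learned vectors are part of the knowledge, where they may be of any size.

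\begin{corollary}\label{cor:plain}
For every plain network $P$ there is an attention network $T$ such that $P(\cdot,S)=T(\cdot,S)$ for every $S$ for which $P(\cdot,S)$ is orthogonal equivariant in all dimensions. Conversely, every attention network with a fixed parameter is computed by a plain network.
\end{corollary}

\begin{proof}
Since $\phi(s;0)=0$, a plain network commutes with appending zero coordinates. Together with equivariance, this makes it consistent, and Corollary~\ref{cor:exact} applies with $f=P_d=P$. For the converse, an inner product is a coordinatewise product followed by a readout. The rules~\eqref{eq:attn} then require only operations 1--4.
\end{proof}

\begin{remark}\label{rem:hardy}
Implementations often use $d$ explicitly, as in $\tanh(\sqrt d\,h)$. The exact result extends to this case. Let $P^t$ be a plain network whose activations depend on $t>0$, and suppose that $P^d(\cdot,S)$ is equivariant in dimension $d$ for every $d$. Assume that, for each fixed $X$, the entries of $t\mapsto P^t(X,S)$ are real analytic on $(0,\infty)$ and are given by formulas in arithmetic operations, $\exp$ and $\log$. For $X\in\RR^{d_0\times N}$ and $Q\in O(d_0)$, zero padding shows that $P^t(QX,S)-QP^t(X,S)$ vanishes at all integers $t\ge d_0$. A function given by such a formula is eventually positive, eventually negative, or eventually zero~\cite{hardy}. So this difference vanishes for large $t$, and by analyticity for all $t$. Corollary~\ref{cor:plain} therefore applies to every $P^t$.
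\end{remark}

Scalar activations may have kinks in all of these results. Some regularity of the coordinatewise activations, however, is necessary.

\begin{proposition}\label{prop:sharp}
The first assertion of Corollary~\ref{cor:plain} is false if one coordinatewise activation may be $|z|$. It is also false if one coordinatewise activation may be the smooth, dimension-dependent function $\sqrt{z^2+d^{-2}}-d^{-1}$.
\end{proposition}

The example, which has twelve positions, is given in Appendix~\ref{app:sharp}. Its scalar activations are not analytic, so it does not contradict Remark~\ref{rem:hardy}.

\section{Permutation equivariance and the reach of self-attention}
We now ask which symmetric targets have an attention representation. Call a network \emph{position-free} if it uses no arrays $p$ and only the identity and uniform masks. Such a network is equivariant under permutations of the columns.

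A \emph{pattern} $H$ is a finite multigraph, with loops allowed, that has two marked vertices $\rho,\omega$ (possibly equal) and no isolated unmarked vertex. Define
\begin{equation}\label{eq:fH}
f_H(X)_i=\frac{1}{N^{|V(H)|-1}}\sum_{\substack{\psi:V(H)\to[N]\\ \psi(\rho)=i}}\Big(\prod_{uv\in E(H)}\ip{x_{\psi(u)}}{x_{\psi(v)}}\Big)\,x_{\psi(\omega)} .
\end{equation}
For each $N$ and $d$, these functions span the polynomial maps with both symmetries, as one sees by symmetrizing the polynomial representation in~\cite{villar}. Let $\hat H$ be $H$ with one new edge joining $\rho$ and $\omega$.

\begin{definition}
An \emph{obstruction} is either $K_4$ or a cycle of length at least three in which every edge is doubled. A pattern $H$ is \emph{unobstructed} if no subgraph of $\hat H$ is a subdivision of an obstruction.
\end{definition}

\begin{theorem}\label{thm:poly}
Let $f=\sum_H\gamma_Hf_H$ be a finite sum over pairwise non-isomorphic patterns, with all $\gamma_H\ne0$.
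\begin{enumerate}
\item[(a)] If every $H$ is unobstructed, then one position-free attention network computes $f$ exactly for all $N$ and $d$.
\item[(b)] Otherwise, there are $\varepsilon_0>0$ and two inputs $U^+,U^-$ such that every position-free attention network has error at least $\varepsilon_0$ on one of them. Consequently, for every position-free architecture, every $B$, and all large $d$, any $B$-bounded weights give
\[
\max_\pm\ \sup_J\|f(JU^\pm)-P(JU^\pm)\|\ge\varepsilon_0-C\,\frac{\log d}{\sqrt d}.
\]
Here $J$ ranges over the linear isometries into $\RR^d$, and $C$ depends only on $f$, $B$ and the architecture.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:poly}. The gap $\varepsilon_0$ does not depend on the depth, the number of heads, or the kernels.

\begin{remark}
Consider
\[
f(X)_i=\frac1{N^2}\sum_{j,l}\ip{x_i}{x_j}^2\,\ip{x_j}{x_l}^{q}\,\ip{x_l}{x_i}\,x_l .
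\]
For $q=1$, this is an attention network. For $q=2$, the graph $\hat H$ is the doubled triangle, and no position-free attention network approximates $f$. One product of two $N\times N$ matrices would suffice to obtain its coefficients. So attention is strictly weaker than networks with triangular updates, and the two symmetries alone do not imply an attention representation. A restriction on the computation, such as Definition~\ref{def:pair}, is needed.
\end{remark}

The theorem also describes the nonpolynomial targets.

\begin{corollary}
Fix $B$, and consider uniform convergence on $B$-bounded inputs of all lengths and dimensions. The closure of the position-free attention networks is the closed linear span of the $f_H$ with $H$ unobstructed.
\end{corollary}

\begin{proof}
One inclusion is Theorem~\ref{thm:poly}(a). For the other, the lists $g_{ij}$ of a given network stay in a compact set independent of $N$ and $d$. Replacing its scalar functions by polynomials that are close on a neighborhood of this set changes the output arbitrarily little. The new network expands into a finite combination of the $f_H$. By Theorem~\ref{thm:poly}(b), only unobstructed patterns have nonzero coefficients.
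\end{proof}

\section{Practical considerations}\label{sec:prac}
The normal form is more abstract than the transformers used in applications. We discuss three differences.

\subsubsection*{Softmax}
General kernels can be replaced by softmax heads with an attention sink~\cite{xiao}, that is, with one extra key of score and value zero:
\begin{equation}\label{eq:softmax}
\frac{1}{1+\zeta_i}\sum_j\pi_{ij}e^{\ip{\lambda}{g_{ij}}}y_j,\qquad \zeta_i=\sum_j\pi_{ij}e^{\ip{\lambda}{g_{ij}}}.
\end{equation}
Here $y_j$ is a vector feature or the constant $1$, and the score is a combination of dot products and additive biases. The head with $y_j=1$ returns $\zeta_i/(1+\zeta_i)$, which stays away from $1$ on bounded inputs. A positionwise step can therefore undo the normalization. By the Stone--Weierstrass theorem, any kernel is a uniform limit of combinations of exponentials on a compact neighborhood of the range of $g_{ij}$. Hence heads of the form~\eqref{eq:softmax} and positionwise steps approximate any attention network on $B$-bounded inputs, with a number of heads independent of $N$ and $d$.

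\subsubsection*{Value matrices and feed-forward layers}
These components were treated in~\cite{maying} as additions to the symmetric form. They are already instances of~\eqref{eq:attn}, in line with the observation in~\cite{sukhbaatar} that a feed-forward layer attends to a persistent memory. Suppose that the knowledge contains $Z=[z_1,\dots,z_k]$ and $Z'=[z_1',\dots,z_k']$, and that $k$ is part of the positional data. One mask copies $z_l'$ to the position of $z_l$. A head that averages over these positions with coefficient $k\,\sigma(\ip{v_i}{z_l})$ returns $Z'\sigma(Z^Tv_i)$. Taking $\sigma$ to be the identity gives query, key and value matrices.

\subsubsection*{Scaling and knowledge}
Theorem~\ref{thm:main} concerns tokens of bounded norm and activations that stay fixed as $d$ grows. It does not cover networks that multiply the coordinates by $\sqrt d$ before a nonlinearity. Remark~\ref{rem:hardy} treats such scalings for exactly equivariant plain networks, and Proposition~\ref{prop:sharp} shows that arbitrary dependence on $d$ cannot be allowed. Also, the error of $P$ is measured over joint rotations of the sequence and the knowledge. A network tuned to one fixed embedding of the knowledge need not have small error in this sense.

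\section{Summary}
We have shown that a pairwise network which solves an orthogonal equivariant problem in high dimension can be replaced by a dot-product attention network with finitely many parameters. We have also identified the permutation equivariant targets that such networks reach. Together, these results give a precise form to the proposal of~\cite{maying} and mark its limits. We do not know whether the rate $\log(Nd)/\sqrt d$ is optimal. Fixed bias vectors, and recurrences whose depth grows with the length, are not covered by our analysis.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Throughout, $C$ and the constants in $O(\cdot)$ depend only on $B$ and the architecture. We write $\circ$ for the coordinatewise product, and set
\[
\eta=\sqrt{\log(Nd)/d},\qquad \delta=\sqrt d\,\eta^2=\log(Nd)/\sqrt d .
\]
By assumption $\eta,\delta\le1$, and also $\eta\le2\delta$. We begin with a standard concentration estimate.

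\begin{lemma}\label{lem:conc}
Let $r,t\ge2$, let $Q$ be Haar distributed on $O(r)$, and let $x,y\in\RR^r$. For any matrix $M$ with $r$ columns and any $A\in\RR^{r\times r}$, each of the following inequalities fails with probability at most $3e^{-t}$:
\[
|MQx|^2\le\frac{5t}{r}\|M\|_F^2|x|^2,\qquad
\Big|\ip{Qx}{AQy}-\frac{\tr A}{r}\ip xy\Big|\le\frac{12t}{r}\|A\|_F|x||y| .
\]
\end{lemma}

\begin{proof}
Write a standard Gaussian vector as $g=|g|\xi$, where $\xi$ is uniform on the sphere and independent of $|g|$. Let $A_0$ be the traceless symmetric part of $A$. Gaussian hypercontractivity states that $\|Y\|_{L^t}\le(t-1)\|Y\|_{L^2}$ for a polynomial $Y$ of degree two in $g$~\cite[Chapter 5]{janson}. With Jensen's inequality, this gives
\[
r\,\|\xi^TA_0\xi\|_{L^t}\le\|g^TA_0g\|_{L^t}\le\sqrt2\,t\,\|A\|_F .
\]
By Markov's inequality, $|\xi^TA\xi-\tr A/r|\le4t\|A\|_F/r$ except with probability $e^{-t}$. Taking $A=M^TM$ proves the first inequality, with failure probability $e^{-t}$, in every dimension $r\ge1$.

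Now let $x,y$ be orthonormal. Given $Qx$, the vector $Qy$ is uniform on the unit sphere of $(Qx)^\perp$. Two applications of the first inequality give, except with probability $2e^{-t}$,
\[
\ip{A^TQx}{Qy}^2\le\frac{5t}{r-1}|A^TQx|^2\le\frac{25t^2}{r(r-1)}\|A\|_F^2 .
\]
The general case follows by splitting $y$ into components parallel and orthogonal to $x$.
\end{proof}

\paragraph{Step 1: the parameters.}
Let $L$ be the number of instructions. The letters $w,w',w''$ range over the words of length at most $L$ in the names of the dense layers, including the empty word $\emptyset$. Let $W_w$ be the corresponding matrix product. Let $K$ be the number of words times the number of readouts. Choose a subspace $E\subset\RR^d$ of dimension $r=d-K\ge d/2$ such that
\begin{equation}\label{eq:E}
\ip{c}{W_wx}=0\qquad\text{for all }x\in E,\text{ all words }w,\text{ and all readouts }c .
\end{equation}
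Let $\Pi$ be the orthogonal projection of $\RR^D$ onto $E$. For a triple $\mathbf w=(w,w',w'')$, put $A_{c,\mathbf w}=W_{w'}^T\diag(W_w^Tc)W_{w''}$. Then
\begin{equation}\label{eq:bilinear}
\ip{c}{W_w(W_{w'}x\circ W_{w''}y)}=\ip{x}{A_{c,\mathbf w}\,y}.
\end{equation}
The parameter $\theta$ consists of the numbers
\begin{equation}\label{eq:theta}
\theta_w=\frac1r\tr(\Pi W_w\Pi),\qquad \theta_{c,\mathbf w}=\frac1r\tr(\Pi A_{c,\mathbf w}\Pi).
\end{equation}
Since $\Pi$ has rank at most $d$ and $|W_w^Tc|\le C\sqrt d$, we have
\begin{equation}\label{eq:frob}
\|W_w\Pi\|_F\le C\sqrt d,\qquad\|A_{c,\mathbf w}\|_F\le C\sqrt d,
\end{equation}
whatever the width $D$. By the Cauchy--Schwarz inequality, $|\theta|\le C$.

\paragraph{Step 2: the attention network.}
Given values for the scalar arrays, we attach to each vector array a \emph{jet}. It consists of arrays $u^w_{ij}\in\RR^d$ and $M^{\mathbf w}_{ij}\in\RR^d\otimes\RR^d$, defined recursively as follows. Components that are not specified are zero.
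\begin{itemize}
\item The initial array has $u^\emptyset_{ij}=x_i$.
\item Transposition and pooling act on each component of the jet.
\item A dense layer $W$ moves the component $u^w$ to the index $Ww$, and the component $M^{(w,w',w'')}$ to the index $(Ww,w',w'')$.
\item For a coordinatewise activation, let $\phi_a(s)$ and $\phi_{ab}(s)$ be the first and second derivatives of $\phi(s;\cdot)$ at $0$. If the arguments have jets $(u_a,M_a)$, then at each pair $(i,j)$,
\begin{equation}\label{eq:jet}
u^w=\sum_a\phi_a(s)\,u_a^w,\qquad
M^{(w,w',w'')}=\sum_a\phi_a(s)\,M_a^{(w,w',w'')}+\frac{\mathbf 1_{w=\emptyset}}2\sum_{a,b}\phi_{ab}(s)\,u_a^{w'}\otimes u_b^{w''}.
\end{equation}
\end{itemize}
Each instruction adds at most one letter, so no word longer than $L$ is needed.

The \emph{ideal run} computes scalar arrays $\bar s$ and jets $(\bar u,\bar M)$. It executes the scalar instructions as they stand, uses the recursion above for the vector instructions, and replaces each readout by
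\begin{equation}\label{eq:ideal}
\bar s'_{ij}=\sum_{\mathbf w}\theta_{c,\mathbf w}\tr\bar M^{\mathbf w}_{ij}.
\end{equation}
Using the jet of the last vector array, define $T_\theta(X,S)_i=\sum_w\theta_w\bar u^w_{ii}$.

We check that this is an attention network. Call an array a \emph{coefficient} if it has the form $a(\theta,g_{ij})$ for some attention network, with $a$ locally Lipschitz. Call it a \emph{pair vector} if it is a finite sum of coefficients times vector features $v_i^b$ or $v_j^b$. Both classes are closed under transposition. Coefficients are closed under locally Lipschitz functions, and pair vectors are closed under sums and multiplication by coefficients. The inner product of two pair vectors is a coefficient. A pooled coefficient is a new scalar feature. A pooled pair vector is a sum of terms
\[
\Big(\sum_l\pi_{il}\,a(\theta,g_{il})\Big)v_i^b\qquad\text{and}\qquad\sum_l\pi_{il}\,a(\theta,g_{il})\,v_l^b,
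\]
so it is a new vector feature.

The matrices $\bar M$ enter~\eqref{eq:ideal} only through their traces. Taking traces in~\eqref{eq:jet} replaces the tensor product by an inner product, and $\phi_a,\phi_{ab}$ are $C^1$. By induction, every $\bar s$ and every $\tr\bar M^{\mathbf w}$ is a coefficient, and every $\bar u^w$ is a pair vector. Hence $T_\theta$ is an attention network, and its steps depend only on the architecture.

\paragraph{Step 3: choice of a basis.}
Fix an input as in part (a) and a position $i_0$. Both sides of the claimed inequality are unchanged when $X$ is rotated. We may therefore assume that all columns lie in $E$. Reflection in $E$ then fixes $X$, so equivariance implies that $f(X,S)_{i_0}$ and $T_\theta(X,S)_{i_0}$ lie in $E$. Choose a unit vector $\nu\in E$ in the direction of their difference.

We claim that some $Q\in O(d)$ with $QE=E$ satisfies, for all indices,
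\begin{align}
|W_wQx_k|_\infty&\le C\eta,\label{eq:G1}\\
|\ip{Qx_k}{A_{c,\mathbf w}Qx_l}-\theta_{c,\mathbf w}\ip{x_k}{x_l}|&\le C\delta,\label{eq:G2}\\
|\ip{Q\nu}{W_wQx_k}-\theta_w\ip{\nu}{x_k}|&\le C\delta.\label{eq:G3}
\end{align}
Take $Q$ Haar distributed on $O(E)$ and equal to the identity on the complement. In~\eqref{eq:G1}, the rows of $W_w\Pi$ with norm at most $d^{-1/2}$ satisfy the bound for every $Q$. By~\eqref{eq:frob}, there are at most $Cd^2$ other rows, and each has norm at most $C$. So at most $C(Nd^2+N^2)$ inequalities have to be checked. Lemma~\ref{lem:conc}, with $t$ a sufficiently large constant multiple of $\log(Nd)$, together with~\eqref{eq:frob} and a union bound, proves the claim. We fix such a $Q$. The rest of the proof of (a) is deterministic.

\paragraph{Step 4: comparison of the two runs.}
Run $P$ on $(QX,S)$. Denote its arrays by $s$ and $h$, and let $(u,M)$ be the jets computed from $X$ using these actual scalars $s$. All components of the jets lie in the span of the $x_k$, or of the $x_k\otimes x_l$. On these spans, let $\|\cdot\|_*$ be the smallest $\ell^1$ norm of the coefficients in such an expansion. Then
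\[
|u|\le B\|u\|_*,\qquad|\tr M|\le B^2\|M\|_*,\qquad\|u\otimes u'\|_*\le\|u\|_*\|u'\|_* .
\]
The norm of a jet is the sum of the norms of its components. Define
\[
\Lambda(u)=\sum_wW_wQu^w,\qquad \Gamma(M)=\sum_{\mathbf w}\Gamma_{\mathbf w}(M^{\mathbf w}),
\]
where $\Gamma_{\mathbf w}$ is the linear map with $\Gamma_{\mathbf w}(x\otimes y)=W_w(W_{w'}Qx\circ W_{w''}Qy)$. We prove by induction over the instructions that, at every pair $(i,j)$,
\begin{gather}
|\bar s|\le C,\qquad|s-\bar s|\le C\delta,\label{eq:I1}\\
\|(\bar u,\bar M)\|_*\le C,\qquad\|(u,M)-(\bar u,\bar M)\|_*\le C\delta,\label{eq:I2}\\
|h-\Lambda(u)-\Gamma(M)|\le C\eta^2.\label{eq:I3}
\end{gather}
Since $\delta\le1$, these estimates also bound the actual scalars and jets. By~\eqref{eq:G1} and $|y\circ z|\le|y|_\infty|z|$, they imply $|\Lambda(u)|\le C$, $|\Lambda(u)|_\infty\le C\eta$ and $|\Gamma(M)|\le C\eta$. Consequently,
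\begin{equation}\label{eq:small}
|h-\Lambda(u)|\le C\eta,\qquad|h|_\infty\le C\eta,\qquad|h|\le C .
\end{equation}

The initial arrays satisfy~\eqref{eq:I1}--\eqref{eq:I3} with no error. Transposition and pooling preserve the estimates, because masks are row-stochastic. A scalar activation preserves~\eqref{eq:I1}, because it is Lipschitz on bounded sets. A dense layer relabels the jet and multiplies the error in~\eqref{eq:I3} by at most $B$.

Consider a coordinatewise activation. Estimate~\eqref{eq:I2} follows from~\eqref{eq:jet}, since $\phi_a$ and $\phi_{ab}$ are Lipschitz on bounded sets. Taylor's theorem in each coordinate gives
\[
h'=\sum_a\phi_a(s)\,h^a+\frac12\sum_{a,b}\phi_{ab}(s)\,h^a\circ h^b+e,\qquad|e|\le C\sum_a|h^a|_\infty^2|h^a|\le C\eta^2 .
\]
By~\eqref{eq:small},
\[
|h^a\circ h^b-\Lambda(u_a)\circ\Lambda(u_b)|\le|h^a-\Lambda(u_a)|\,|h^b|_\infty+|\Lambda(u_a)|_\infty\,|h^b-\Lambda(u_b)|\le C\eta^2 .
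\]
Moreover, $\Lambda(u_a)\circ\Lambda(u_b)=\sum_{w',w''}\Gamma_{(\emptyset,w',w'')}(u_a^{w'}\otimes u_b^{w''})$. Substituting~\eqref{eq:I3} in the linear terms and comparing with~\eqref{eq:jet} proves~\eqref{eq:I3} for $h'$.

Finally, consider a readout. By~\eqref{eq:E}, $\ip c{\Lambda(u)}=0$. By~\eqref{eq:bilinear} and~\eqref{eq:G2},
\[
\ip{c}{\Gamma(M)}=\sum_{\mathbf w}\theta_{c,\mathbf w}\tr M^{\mathbf w}+O(\delta).
\]
The error in~\eqref{eq:I3} contributes at most $C|c|\eta^2\le C\delta$. Together with~\eqref{eq:I2} and~\eqref{eq:ideal}, this proves~\eqref{eq:I1} for the new array and completes the induction.

\paragraph{Step 5: conclusion.}
Apply~\eqref{eq:small}, \eqref{eq:G3} and~\eqref{eq:I2} to the last vector array at $(i_0,i_0)$. Since $Q\nu\in\RR^d$, we obtain
\[
\ip{Q\nu}{P(QX,S)_{i_0}}=\ip{Q\nu}{\Lambda(u)}+O(\eta)=\ip{\nu}{T_\theta(X,S)_{i_0}}+O(\delta).
\]
By the choice of $\nu$ and the equivariance of $f$,
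\[
|f(X,S)_{i_0}-T_\theta(X,S)_{i_0}|=\ip{Q\nu}{f(QX,S)_{i_0}-P(QX,S)_{i_0}}+O(\delta).
\]
This proves (a).

For (b), let $\|X\|\le B$. By the first inequality of Lemma~\ref{lem:conc} and a union bound, there is a $K$-dimensional subspace of $\RR^d$ on which every column has a projection of norm at most $C\eta$. Removing these projections gives $X'$ with $\|X'\|\le B$, $\rank X'\le d-K$ and $\|X-X'\|\le C\eta$. Each rule in~\eqref{eq:attn} is Lipschitz on bounded features, with a constant independent of $N$ and $d$. So passing from $X$ to $X'$ changes both $f$ and $T_\theta$ by at most $C\eta$, and (a) applies to $X'$.\qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
There are six \emph{live} positions $(l,\pm)$ and six \emph{relay} positions $(l,1),(l,2)$, where $l\in\mathbb Z/3$. For $\kappa\in\{0,1\}$, the positional data $S_\kappa$ contain two masks besides the identity and the uniform one. In $\pi^0$, a live position $(l,\pm)$ averages $(l,+)$ and $(l,-)$, and a relay reads itself. In $\pi^1$, position $(l,1)$ averages $(l,+)$ and $(l,-)$, position $(l,2)$ reads $(l,1)$, and position $(l,\pm)$ reads $(l+\kappa,2)$. One array in $S_\kappa$ indicates whether $i$ is live.

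Let $\varphi$ be either of the activations in the statement, and put $q_i=x_i\circ x_i$. The network computes
\[
A=\sum_{i\text{ live}}\ \sum_{\alpha=1}^d\varphi\Big(\big((\pi^1)^3q-\pi^0q\big)_{i,\alpha}\Big)\ \ge0 .
\]
At position $(l,\pm)$, the argument of $\varphi$ is a coordinate of $\bar q_{l+\kappa}-\bar q_l$, where $\bar q_l=(q_{l,+}+q_{l,-})/2$. Thus $A=0$ when $\kappa=0$.

For $y\in\RR^6$, put $\bar y_l=(y_{l,+}^2+y_{l,-}^2)/2$ and
\[
R(y)=\sum_\pm\Big(\sum_ly_{l,\pm}\Big)^2+\sum_l(y_{l,+}+y_{l,-})^2 .
\]
The continuous function $2\sum_l|\bar y_{l+1}-\bar y_l|+R(y)$ is homogeneous of degree two. If it vanishes, then $y_{l,-}=-y_{l,+}$, and the three numbers $y_{l,+}$ have equal absolute values and sum zero. This forces $y=0$. The function is therefore at least $c_0|y|^2$ for some $c_0>0$. Let $y^\alpha$ be row $\alpha$ of $X$, restricted to the live positions, and write
\[
b(X)=\sum_\alpha\big(c_0|y^\alpha|^2-R(y^\alpha)\big)=\sum_{i,j}p_{ij}\ip{x_i}{x_j}.
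\]
Include this symmetric array $p$ in $S_\kappa$. Since $\varphi(z)\ge|z|-1/d$, we have $A\ge b-6$ when $\kappa=1$. Let the network output $\min\{A,(b-6)_+\}\,x_i$. Then
\[
P(X,S_0)=0,\qquad P(X,S_1)=(b(X)-6)_+\,X .
\]
Both functions are orthogonal equivariant in every dimension.

Now let $x_{l,\pm}=\pm a_l$, where $a_0,a_1,a_2\in\RR^2$ have equal length and sum zero, and put zero vectors at the relays. The live vectors form a regular hexagon and $b=6c_0|a_0|^2$. For large $|a_0|$, the two outputs differ.

An attention network gives the same output for $S_0$ and $S_1$ on this input. We show by induction that each scalar feature depends only on the class of the position (live, first relay, or second relay), and that each vector feature is a constant multiple of $x_i$, with all values independent of $\kappa$. Under this hypothesis, $g_{ij}$ depends only on the two classes and on $\ip{x_i}{x_j}$, since the same is true of $p_{ij}$. Steps with the identity, the uniform mask or $\pi^0$ preserve the hypothesis by the symmetry of the hexagon, and so do positionwise steps. With $\pi^1$, a first relay adds two opposite vectors with equal coefficients. Every other position reads a relay, whose vector features vanish and whose scalar features do not depend on $l$. This completes the induction.\qed

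\section{Proof of Theorem~\ref{thm:poly}}\label{app:poly}
\subsection*{Unobstructed patterns}
It suffices to compute a single $f_H$. We prove a stronger statement in which each vertex $u$ carries a scalar feature as a weight, and the summand in~\eqref{eq:fH} is multiplied by the value of that weight at $\psi(u)$. We use the word ``coefficient'' as in Appendix~\ref{app:main}, now for position-free networks. If $A$ is a coefficient, $s$ a scalar feature and $v$ a vector feature, then $N^{-1}\sum_jA_{ij}s_jv_j$ is a vector feature. We call this operation \emph{applying $A$}.

Regard loops and bridges as blocks, and suppose first that $\hat H$ is a single block. If it is a loop, then $f_H$ is a weight times $x_i$. If it is a single edge, then $f_H$ is a weight times a weighted mean. Otherwise $\hat H$ is loopless and 2-connected, where we include two vertices joined by several edges. We use the following classical fact~\cite{duffin,eppstein}: if such a graph has no subdivision of $K_4$, then deleting any edge leaves a two-terminal series-parallel graph whose terminals are the ends of that edge.

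Thus $H$ has a recursive decomposition with terminals $\rho,\omega$. Each piece is a single edge, a parallel composition of at least two non-parallel pieces, or a series composition of at least two non-series pieces. For every piece $R$, the graph $\hat H$ contains a path between the terminals of $R$ that avoids the edges and internal vertices of $R$. For $R=H$, it is the new edge. A child of a parallel piece inherits the path of its parent, and a child of a series piece extends that path through its siblings.

We claim that every series piece $R\ne H$ has a child that is a single edge. Otherwise its children $R_1,\dots,R_q$, with $q\ge2$, are all parallel, and each contains two paths between its terminals that share no edge or internal vertex. The parent of $R$ is parallel. So two further such paths join the terminals of $R$: one in a sibling of $R$, and one outside the parent. Together, these paths form a subdivision of the doubled cycle of length $q+1$. This is a contradiction.

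For a piece $R$, let $A^R_{ij}$ be the product of its edge factors and internal weights, averaged over the images of its internal vertices, with the terminals sent to $i,j$. We show by induction that $A^R$ is a coefficient, except possibly when $R=H$ is a series piece. An edge gives $\ip{x_i}{x_j}$. A parallel piece gives the product of the coefficients of its children. For a series piece whose child $R_t$ is an edge, we have $A^R_{ij}=\ip{v_i}{v'_j}$. Here $v$ is obtained from $x$ by applying $A^{R_{t-1}},\dots,A^{R_1}$ in turn, and $v'$ by applying the transposes of $A^{R_{t+1}},\dots,A^{R_q}$ in turn, each time with the weight of the vertex being averaged. This completes the induction. To obtain $f_H$, apply $A^H$ to $x$, or, if $H$ is a series piece, apply the coefficients of its children from last to first. Then multiply by the weight of $\rho$.

In the general case, we remove the other blocks one at a time. An isolated unmarked vertex contributes the mean of its weight, which we absorb into the weight of $\rho$. If $\hat H$ has no such vertex and is not a single block, then some block $F$ not containing the new edge meets the other blocks in at most one vertex. Call this vertex $u$, choosing it arbitrarily if $F$ is a whole component. Take an edge $e$ of $F$ at $u$, and mark its ends in $F-e$, with $u$ as the first mark. By the case already proved, $\ip{f_{F-e}(X)_i}{x_i}$ is a scalar feature. It is exactly the contribution of $F$ when $u$ is sent to $i$. We make it the new weight of $u$ and delete the rest of $F$. Repeating this reduction proves (a).

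\subsection*{Obstructed patterns}
Suppose that $H_0$ occurs in $f$ and that $\hat H_0$ contains a subdivision of an obstruction $O$.

\paragraph{Step 1: two balanced configurations.}
For $\sigma=\pm1$, give one fixed vertex of $O$ the sign $\sigma$ and all other vertices the sign $+1$. Write $\sigma_o$ for the sign of $o$. The matrix $X^\sigma$ has the following columns in $\RR^{E(O)}$: for each vertex $o$, all vectors with entries $\pm1$ on the edges at $o$, with product $\sigma_o$, and with zeros elsewhere. We claim that for each $z\in\RR$ there are numbers $n_z,\mu_z$, independent of $i$ and $\sigma$, such that
\begin{equation}\label{eq:balanced}
\#\{j:\ip{x_i}{x_j}=z\}=n_z,\qquad\sum_{j:\ip{x_i}{x_j}=z}x_j=\mu_z\,x_i .
\end{equation}

For $K_4$, the three other columns at the vertex of $x_i$ have inner product $-1$ with $x_i$ and sum to $-x_i$. Each other vertex shares one edge with this vertex. Two of its columns agree with $x_i$ on that edge, and two disagree. These pairs sum to $2$ and $-2$ times the restriction of $x_i$ to that edge. Hence $(n_3,n_1,n_{-1})=(1,6,9)$ and $(\mu_3,\mu_1,\mu_{-1})=(1,2,-3)$.

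For a doubled cycle, the columns at the vertex of $x_i$ are $\pm x_i$ and six vectors orthogonal to $x_i$. Each of the two neighboring vertices has two columns that agree with $x_i$ on both shared edges. They sum to twice the restriction of $x_i$ to these edges, and their negatives are also columns. All remaining columns are orthogonal to $x_i$, and the set of columns is closed under negation. Hence $n_{\pm4}=1$, $n_{\pm2}=4$, $\mu_{\pm4}=\pm1$, $\mu_{\pm2}=\pm2$ and $\mu_0=0$. This proves~\eqref{eq:balanced}.

\paragraph{Step 2: the pattern distinguishes them.}
For a multigraph $F$, let $t_F(X)$ be the average of $\prod_{uv\in E(F)}\ip{x_{\psi(u)}}{x_{\psi(v)}}$ over all maps $\psi$ from $V(F)$ to the columns. Expanding the inner products in coordinates gives
\[
t_F(X^\sigma)=|V(O)|^{-|V(F)|}\sum_{\chi:V(F)\to V(O)}\ \sum_{\ell:E(F)\to E(O)}\ \prod_{u\in V(F)}m_u .
\]
Here $m_u$ is the average, over the columns at $\chi(u)$, of the product of the coordinates $\ell(e)$ for the edges $e$ at $u$, with loops counted twice. If one of these labels is not incident to $\chi(u)$, then $m_u=0$. Otherwise, $m_u=1$ when every edge at $\chi(u)$ occurs an even number of times, $m_u=\sigma_{\chi(u)}$ when every such edge occurs an odd number of times, and $m_u=0$ in the remaining cases.

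Each term for $\sigma=+1$ is therefore the absolute value of the corresponding term for $\sigma=-1$. So $t_F(X^+)\ge t_F(X^-)$ for every $F$. The inequality is strict if $F$ is a subdivision of $O$ together with isolated vertices. To see this, send each branch vertex to the corresponding vertex of $O$. On the path replacing an edge $e$, label every edge by $e$ and send the internal vertices to an end of $e$. The resulting term equals $\prod_o\sigma_o=\sigma$.

Let $\hat X^\sigma$ have columns $\hat x_i=(x_i,1)$. Then $t_{\hat H}(\hat X^\sigma)$ is the sum of $t_F(X^\sigma)$ over all spanning subgraphs $F$ of $\hat H$. Consequently, the numbers
\[
\Delta_H=t_{\hat H}(\hat X^+)-t_{\hat H}(\hat X^-)
\]
satisfy $\Delta_{H_0}>0$.

\paragraph{Step 3: other patterns cannot cancel it.}
The functions $f_H$, taken over all lengths and dimensions, are linearly independent. Indeed, in a nontrivial combination, choose a pattern $H$ with nonzero coefficient and the largest number $n$ of vertices, and identify $V(H)$ with $[n]$. For invertible $Y\in\RR^{n\times n}$, the Gram matrix $G=Y^TY$ ranges over an open set of symmetric matrices. The coefficient of $y_\omega$ in $f_H(Y)_\rho$ is a polynomial in $G$ that contains the monomial $\prod_{uv\in E(H)}G_{uv}$. If another pattern $H'$ in the combination produces this monomial, there is a map $V(H')\to V(H)$ that preserves the marks and induces a bijection of the edges. It is onto, since $H$ has no isolated unmarked vertex. By the maximality of $n$, it is an isomorphism. So the monomial cannot cancel.

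We can therefore choose $Y$ with $\sum_H\gamma_H\Delta_Hf_H(Y)\ne0$. Let $U^\sigma$ have columns $\hat x_i\otimes y_\alpha$, indexed by pairs $(i,\alpha)$. Formula~\eqref{eq:fH} factors as
\[
f_H(U^\sigma)_{(i,\alpha)}=f_H(\hat X^\sigma)_i\otimes f_H(Y)_\alpha .
\]
For a matrix $V$ of the same shape as $U^\sigma$, let $\Phi^\sigma(V)_\alpha$ be the average over $i$ of $(\hat x_i^T\otimes I)V_{(i,\alpha)}$. Then $\Phi^\sigma(f_H(U^\sigma))=t_{\hat H}(\hat X^\sigma)f_H(Y)$, and hence
\begin{equation}\label{eq:differ}
\Phi^+(f(U^+))\ne\Phi^-(f(U^-)).
\end{equation}

\paragraph{Step 4: attention does not distinguish them.}
Run a position-free attention network $T$ on $U^\sigma$. We claim that at position $(i,\alpha)$, each scalar feature depends only on $\alpha$, and each vector feature has the form $(x_i\otimes u_\alpha,\,u'_\alpha)$, with all these scalars and vectors $u_\alpha,u_\alpha'$ independent of $\sigma$. This holds initially. Since $|x_i|$ is constant, the hypothesis implies that the list $g$ for the pair $(i,\alpha),(j,\beta)$ depends only on $\alpha$, $\beta$ and $z=\ip{x_i}{x_j}$. By~\eqref{eq:balanced}, a head with the uniform mask returns
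\[
\frac1N\sum_\beta\sum_za(\alpha,\beta,z)\,\big(\mu_z\,x_i\otimes u_\beta,\ n_z\,u'_\beta\big),
\]
where $N$ is the number of columns of $U^\sigma$. This has the required form. Scalar pooling is treated in the same way. Steps with the identity mask and positionwise steps also preserve the form. The claim follows.

For the output feature, we get $\Phi^\sigma(T(U^\sigma))_\alpha=|x_1|^2u_\alpha+u'_\alpha$, which is independent of $\sigma$. The linear maps $\Phi^\pm$ do not depend on $T$. By~\eqref{eq:differ}, there is thus an $\varepsilon_0>0$ such that $\max_\pm\|f(U^\pm)-T(U^\pm)\|\ge\varepsilon_0$ for every $T$.

Finally, embed $U^\pm$ isometrically in $\RR^d$. The lower bound persists because $f$ and $T$ are consistent. The length and rank of these inputs are fixed, so Theorem~\ref{thm:main}(a) applies for all large $d$ and gives the stated bound for pairwise networks.\qed

\end{document}
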